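# INSTANCE OPTIMALITY FOR SHIFT-INVARIANT UNIONS OF SUBSPACES: FOURIER SAMPLES ARE NEARLY OPTIMAL IN $\ell_1$ AND TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare Fourier sampling with arbitrary linear measurements for signal models that are invariant under cyclic shifts. The modeling error is measured in total variation or in $\ell_p$, $1\le p\le2$. Suppose that an $m\times d$ matrix has the null space property in this norm, with a bounded constant, for some shift-invariant union of subspaces. We prove that $O(m\log^3d)$ Fourier coefficients have the same property, with almost the same constant. The frequencies are drawn from an explicit density that depends only on the matrix and the norm. Accompanying bounds in other invariant error norms also transfer, as do the null space property for norm minimization and, up to an absolute constant, robustness to noise. On the Walsh group, a nearly logarithmic loss is unavoidable for $p=1$ and a polynomial loss is unavoidable for $p>2$. As a by-product, the trigonometric widths of every compact shift-invariant class in $L_q$, $2\le q<\infty$, match its Kolmogorov widths up to a squared logarithm in the dimension.

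***Index Terms***— Instance optimality, null space property, union-of-subspaces, variable density sampling, total variation, trigonometric widths

## 1. INTRODUCTION

Let $\mathbf M$ be an $m\times d$ encoder and let $\Sigma$ be a union of subspaces (UoS). A decoder $\Delta$ is *instance optimal* for a linear feature $\mathbf Ax$ if

$$\|\Delta(\mathbf Mx)-\mathbf Ax\|_X\le C\,\mathrm{dist}(x,\Sigma)_Y,\quad\forall x. \tag{1}$$

Cohen *et al* [1] studied this notion for sparse vectors. For any finite UoS, Peleg, Gribonval and Davies [2] proved that such a decoder exists exactly when $\mathbf M$ has the null space property (NSP)

$$\|\mathbf Ah\|_X\le C'\,\mathrm{dist}(h,\Sigma+\Sigma)_Y,\quad\forall h\in\mathrm{Ker}\,\mathbf M, \tag{2}$$

where the best constants satisfy $C'\le C\le2C'$. General sets and noisy measurements are treated in [3]. These works also show, by a trace argument, that $X=Y=\ell_2$ usually forbids dimension reduction. This leads to norms such as $\ell_1$ and total variation (TV).

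The equivalence describes what a given encoder can achieve. In applications, however, the encoder cannot be chosen freely. Magnetic resonance imaging and radio interferometry provide Fourier coefficients, and one would like to know how much this restriction costs.

So far the cost has been estimated one model at a time. Near-optimal Fourier schemes are known for sparse vectors [4, 5] and for sparse gradients [6, 7, 8]. For more structured models, sampling densities are obtained by optimizing sufficient conditions [9, 10]. This leaves open whether some other encoder could exploit the structure far better.

In this work we show that, for TV and for $\ell_p$ with $1\le p\le2$, *no linear encoder with a bounded NSP constant beats Fourier sampling by more than logarithmic factors on any shift-invariant model*. Nothing is assumed about the number of subspaces, their dimensions, or sparsity in a dictionary. The construction is explicit. For $\ell_1$, one orthonormalizes the rows of $\mathbf M$ and samples frequencies in proportion to their total power spectrum. Every signal that vanishes at the sampled frequencies then has a shift close to $\mathrm{Ker}\,\mathbf M$.

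The earlier result closest in spirit is that of Krieg and Ullrich [11], who compare function values with arbitrary linear information for $L_2$ approximation on balls of Hilbert spaces. Our density is a leverage score density, as in weighted least squares [12], and averaging a projection over a group is a classical device. The new point is that these tools transfer null space properties, for nonconvex models and non-Euclidean norms, from an arbitrary encoder to a partial Fourier matrix.

We state the transfer theorem in Section 2 and prove it in Section 3. Section 4 gives applications to sampling design, to piecewise constant images and to widths. Section 5 examines which norms can be used and which losses are necessary.

## 2. FROM AN ARBITRARY ENCODER TO FOURIER SAMPLES

Throughout, $c,c_0,c_1$ denote absolute constants, and $c$ may change from line to line.

**Shifts and frequencies.** Let a compact abelian group $G$ act continuously on a $d$-dimensional real space $V$ by linear maps $\tau_t$. We write $\mathbb E_t$ for the Haar average, and "invariant" means invariant under all $\tau_t$. We assume that $V=\bigoplus_\omega V_\omega$, where the $V_\omega$ are irreducible and pairwise non-isomorphic. Their dimensions $d_\omega$ are 1 or 2. We call $\omega$ a frequency and write $h_\omega=\mathbf P_\omega h$ for the component of $h$ in $V_\omega$.

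In the main example, $V$ consists of signals on a periodic grid, $\tau_t$ is a cyclic shift, and $V_\omega$ is spanned by a cosine and a sine. Observing $h_\omega$ then means observing one complex Fourier coefficient.

For any invariant Euclidean norm $|\cdot|$, the spaces $V_\omega$ are orthogonal. By Schur's lemma, a self-adjoint operator that commutes with the shifts is scalar on each of them. Hence every self-adjoint $\mathbf R$ satisfies

$$\mathbb E_t\,\tau_t^{-1}\mathbf R\tau_t=\sum_\omega\frac{\mathrm{tr}(\mathbf P_\omega\mathbf R)}{d_\omega}\,\mathbf P_\omega. \tag{3}$$

**The norm.** We write $\|\cdot\|$ for the norm $Y$, which is assumed invariant, and $\|\cdot\|_*$ for its dual. Distances refer to $\|\cdot\|$. Two parameters enter our bounds.

The norm has *coherence* $\beta$ if there is an invariant Euclidean norm $|\cdot|$ such that

$$\|h\|\le|h|\quad\text{and}\quad|h_\omega|^2\le\beta\|h\|^2,\qquad\forall h,\omega. \tag{4}$$

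Inner products, adjoints and orthogonality will refer to $|\cdot|$.

The norm is *$\lambda$-regular* (compare [13]) if there is a norm $N\ge\|\cdot\|_*$ such that

$$N(f+g)^2+N(f-g)^2\le2N(f)^2+2\lambda\|g\|_*^2,\qquad\forall f,g. \tag{5}$$

Necessarily $\beta,\lambda\ge1$. Both parameters are small in the following cases.

*Analysis norms.* Let $G$ be finite and let $\mathbf\Omega$ consist of $J$ cyclic convolutions. Take $V=(\mathrm{Ker}\,\mathbf\Omega)^\perp$ and $1\le p\le2$. Let $\|h\|$ and $|h|$ be the $L_p$ and $L_2$ norms of $\mathbf\Omega h$, for the uniform probability on its $P=J|G|$ entries. A Fourier coefficient is bounded by the $L_1$ norm, so (4) holds with $\beta=2J$.

The dual norm is a quotient of an $\ell_q$ norm, where $1/p+1/q=1$. For $2\le q<\infty$, the $\ell_q$ norm satisfies (5) with $\lambda=q-1$ [14]. The inequality passes to quotients by choosing optimal representatives of $f$ and $g$. For $q>2+\log P$ we can instead take $N$ from the exponent $2+\log P$, which changes the norm by a factor at most $e$. Thus one may take

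$$\lambda=\min\{1/(p-1),\ e^2(1+\log P)\}.$$

This covers $\ell_p$ and anisotropic TV. For TV, images are identified up to a constant, and measuring the mean costs one more coefficient. Isotropic TV is handled in the same way, with $\beta=2$, since Hilbert-valued $L_q$ embeds isometrically in scalar $L_q$.

*The nuclear norm.* Let $V$ be the Hermitian matrices of size $2^s$, with $G=\mathbb Z_2^{2s}$ acting through conjugation by Pauli matrices. Each $V_\omega$ is spanned by one Pauli matrix, so Fourier samples are the Pauli measurements of [15]. The normalized nuclear and Frobenius norms give $\beta=1$. The Schatten norm inequality of [14] gives $\lambda=O(s)$.

**The construction.** Let $\mathbf M$ have rank $m\ge1$, and let $\mathbf\Pi$ be the orthogonal projection onto $(\mathrm{Ker}\,\mathbf M)^\perp$. Define a probability density on frequencies by

$$\pi(\omega)=\mathrm{tr}(\mathbf P_\omega\mathbf\Pi)/m. \tag{6}$$

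By (3), there are weights $s(\omega)$ with $\mathbb E_t\|\mathbf M\tau_th\|_2^2=\sum_\omega s(\omega)|h_\omega|^2$. Note that $s(\omega)>0$ exactly when $\pi(\omega)>0$.

Draw $\omega_1,\dots,\omega_n$ independently from $\pi$. Let $\mathbf F$ record the components $h_{\omega_i}$, weighted so that

$$\|\mathbf Fh\|_2^2=\frac1n\sum_{i=1}^n\frac{s(\omega_i)}{\pi(\omega_i)}|h_{\omega_i}|^2. \tag{7}$$

The weights do not affect the kernel. They make $\mathbb E\|\mathbf F\|_{\rm Frob}^2=\|\mathbf M\|_{\rm Frob}^2$, so the two encoders have the same energy on average.

We call $(\|\cdot\|_X,\varphi)$ an *invariant pair* if $\|\cdot\|_X$ is an invariant seminorm and $\varphi:V\to\mathbb R$ is invariant, vanishes at $0$, and is 1-Lipschitz for $\|\cdot\|$. No relation between $\|\cdot\|_X$ and $\|\cdot\|$ is required.

**Theorem 1.** *Assume (4) and (5). Let $0<\delta\le1$, $n\ge2$ and*

$$n\ge c_0\,\beta\lambda\,\delta^{-2}\,m\log^2n. \tag{8}$$

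*With probability at least $1-1/n$, the following hold for all invariant pairs simultaneously.*

*I. If $\|h\|_X\le\varphi(h)$ for all $h\in\mathrm{Ker}\,\mathbf M$, then*

$$\|h\|_X\le\varphi(h)+\delta\|h\|,\quad\forall h\in\mathrm{Ker}\,\mathbf F.$$

*II. If $\|h\|_X\le\varphi(h)+\|\mathbf Mh\|_2$ for all $h\in V$, then*

$$\|h\|_X\le\varphi(h)+\delta\|h\|+160\|\mathbf Fh\|_2,\quad\forall h\in V.$$

For an invariant UoS $\Sigma$, two admissible choices of $\varphi$ are

$$\varphi_{\rm id}(h)=\mathrm{dist}(h,\Sigma+\Sigma),\qquad\varphi_{\min}(h)=\inf_{z\in\Sigma}\big(\|z+h\|-\|z\|\big).$$

Consider the property

$$\|h\|\le C\varphi(h),\quad\forall h\in\mathrm{Ker}\,\mathbf M. \tag{9}$$

With $\varphi_{\rm id}$ this is (2) for $X=Y$ and $\mathbf A=\mathbf I$. We refer to it as the NSP with constant $C$.

With $\varphi_{\min}$ it is the corresponding condition for convex decoding. Indeed, let $\hat x$ minimize $\|\cdot\|$ subject to $\mathbf M\hat x=\mathbf Mx$. For every $z\in\Sigma$,

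$$\varphi_{\min}(\hat x-x)\le\|\hat x\|-\|x\|+2\|x-z\|\le2\|x-z\|,$$

so (9) gives $\|\hat x-x\|\le2C\,\mathrm{dist}(x,\Sigma)$. For sparse vectors and $\ell_1$, this condition is the usual stable null space property [16].

**Corollary 1.** *Let $C\ge1$, $0<\epsilon\le1$ and $\delta=\epsilon/(2C)$. On the event of Theorem 1, the following hold for every invariant UoS $\Sigma$ and either choice of $\varphi$.*

*(a) If $\mathbf M$ satisfies (9), then $\mathbf F$ satisfies (9) with constant $(1+\epsilon)C$.*

*(b) If in addition $\|\mathbf Ah\|_X\le C'\varphi(h)$ on $\mathrm{Ker}\,\mathbf M$, where $C'>0$ and $h\mapsto\|\mathbf Ah\|_X$ is invariant, then this holds on $\mathrm{Ker}\,\mathbf F$ with constant $(1+\epsilon)C'$.*

*(c) Both statements remain true for inequalities on all of $V$, with $\varphi(h)+\|\mathbf Mh\|_2$ in the hypotheses and $\varphi(h)+160\|\mathbf Fh\|_2$ in the conclusions.*

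*Proof.* On $\mathrm{Ker}\,\mathbf F$, Part I gives $\|h\|/C\le\varphi(h)+\epsilon\|h\|/(2C)$. Since $(1-\epsilon/2)^{-1}\le1+\epsilon$, this proves (a). It follows that $\delta\|h\|\le\epsilon\varphi(h)$, and Part I for the seminorm $\|\mathbf A\cdot\|_X/C'$ proves (b). The same two steps with Part II prove (c). □

For $\ell_1$ or two-dimensional TV, with $C$ and $\epsilon$ fixed, we obtain $n=O(m\log d\,\log^2(m\log d))$, which is $O(m\log^3d)$. In particular, if some matrix satisfies the above condition for TV minimization on an invariant model, then TV minimization from this many Fourier samples is instance optimal for that model.

## 3. PROOF OF THE TRANSFER THEOREM

We need a one-sided sampling inequality. Inequalities of this kind are known for $\ell_1$ [4, 5] and for uniformly convex norms [17]. We include a short proof of the form used here. It combines the online covering argument of Zhang [18] with standard symmetrization; see also [19].

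**Lemma 1.** *Assume (5). Let $f_1,\dots,f_n$, $n\ge2$, be independent samples from a probability measure $\nu$ on the dual unit ball. With probability at least $1-n^{-2}$, every $h\in V$ satisfies*

$$\int\langle f,h\rangle^2d\nu(f)\le\frac{192}n\sum_{i=1}^n\langle f_i,h\rangle^2+\frac{c_1\lambda\log^2n}{n}\|h\|^2. \tag{10}$$

*Proof.* By homogeneity and continuity, it suffices to consider $h$ in a countable dense subset of the unit ball. Fix $0<\eta\le1$.

First, we construct a covering. Put $\Phi=N^2/2$ and choose a subgradient $u(\theta)$ of $\Phi$ at each $\theta$. Combining (5) with $\Phi(\theta-g)\ge\Phi(\theta)-\langle g,u(\theta)\rangle$ gives

$$\Phi(\theta+g)\le\Phi(\theta)+\langle g,u(\theta)\rangle+\lambda\|g\|_*^2.$$

Let $g_1,\dots,g_{2n}$ lie in the dual ball, and start from $\theta=0$. As long as some $g\in\{\pm g_i\}$ has $\langle g,h-u(\theta)\rangle>\eta$, replace $\theta$ by $\theta+\eta g/(2\lambda)$. Each step decreases $\Phi(\theta)-\langle\theta,h\rangle$ by at least $\eta^2/(4\lambda)$. This quantity starts at $0$ and is at least $\|\theta\|_*^2/2-\|\theta\|_*\ge-1/2$. So there are at most $2\lambda/\eta^2$ steps.

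Hence there is a set $U$ of at most $(4n+1)^{2\lambda/\eta^2}$ vectors, not depending on the order of the $g_i$, such that every $h$ has some $u\in U$ with $\max_i|\langle g_i,h-u\rangle|\le\eta$.

Next, let $L=c\lambda\eta^{-2}\log n\ge8$. We claim that, with probability at least $1-n^{-3}$, every $h$ satisfies

$$n\,\nu\{|\langle f,h\rangle|>3\eta\}\le4\,\#\{i:|\langle f_i,h\rangle|>\eta\}+2L. \tag{11}$$

Suppose that (11) fails for some $h$, and draw a second independent sample of size $n$. By Chebyshev's inequality, with probability at least $1/2$ the number of its points with $|\langle f,h\rangle|>3\eta$ is at least half the left side of (11). Approximate $h$ by $u\in U$ on the double sample. Let $a$ and $b$ count the points with $|\langle f,u\rangle|>2\eta$ in the first and second sample. Then $b>2a+L$, so

$$a+b>L\quad\text{and}\quad b-a>(a+b)/3.$$

Now exchange the $i$-th points of the two samples independently at random. This preserves their joint law, the set $U$, and $a+b$ for each $u$. The difference $b-a$ is a sum of at most $a+b$ independent signs. By Hoeffding's inequality, the displayed event has probability at most $e^{-L/18}$ for each $u$. Thus (11) fails with probability at most $2(4n+1)^{2\lambda/\eta^2}e^{-L/18}$, which is at most $n^{-3}$ for $c$ large.

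Finally, take $\eta_j=2^{-j}$ for $1\le j\le\lceil\frac12\log_2n\rceil$. For $|y|\le1$ we have

$$y^2\le\frac9n+36\sum_j\eta_j^2\mathbf 1_{\{|y|>3\eta_j\}},\qquad\sum_j\eta_j^2\mathbf 1_{\{|y|>\eta_j\}}\le\frac43y^2.$$

Integrate the first inequality with $y=\langle f,h\rangle$, apply (11) at each level, and use the second inequality on the sample. This gives (10). □

*Proof of Theorem 1.* Let $\mathbf T=\mathbf M^*\mathbf M$. We treat both parts together, taking

$$\mathbf R=\mathbf\Pi\ \text{ in Part I},\qquad\mathbf R=\mathbf T(\mathbf I+\mathbf T)^{-1}\ \text{ in Part II}.$$

Write the average (3) as $\bar{\mathbf R}=\sum_\omega r(\omega)\mathbf P_\omega$, and set

$$\rho(h)^2=\langle\bar{\mathbf R}h,h\rangle=\sum_\omega r(\omega)|h_\omega|^2,\qquad\ell(\omega)=m\pi(\omega)/d_\omega.$$

Since $0\preceq\mathbf R\preceq\mathbf\Pi$, we have $0\le r\le\ell\le1$. In Part II we also have $\mathbf R\preceq\mathbf T$, and therefore $r\le s$.

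First, we specify the random event. Draw $\omega$ from $\pi$, draw $b$ uniformly from an orthonormal basis of $V_\omega$, and put

$$f=\sqrt{\frac{r(\omega)}{\beta\ell(\omega)}}\;b.$$

By (4), $\|f\|_*\le1$. Moreover, $\mathbb E\langle f,h\rangle^2=\rho(h)^2/(\beta m)$. Lemma 1 and (8) give

$$\rho(h)^2\le\frac{384}n\sum_{i=1}^n\frac{r(\omega_i)}{\pi(\omega_i)}|h_{\omega_i}|^2+\frac{\delta^2}{64}\|h\|^2,\quad\forall h. \tag{12}$$

This holds for both choices of $\mathbf R$, except with probability $2n^{-2}$.

Call $\omega$ *heavy* if $\ell(\omega)>1/2$. A heavy frequency has $\pi(\omega)>1/(2m)$, so there are at most $2m$ of them. By the Chernoff bound, each is drawn at least $n\pi(\omega)/2$ times, except with total probability $2me^{-n/(16m)}\le n^{-2}$. In that case

$$\sum_{\omega\text{ heavy}}s(\omega)|h_\omega|^2\le2\|\mathbf Fh\|_2^2,\quad\forall h. \tag{13}$$

For $c_0$ large, (8) forces $n\ge3$, so the total failure probability is at most $1/n$. These events do not involve $(\|\cdot\|_X,\varphi)$, and the rest of the proof is deterministic.

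Next, we claim that the hypothesis of either part implies

$$\|(\mathbf I-\mathbf R)h\|_X\le\varphi(h)+\sqrt2\,\langle\mathbf Rh,h\rangle^{1/2},\quad\forall h\in V. \tag{14}$$

Apply the hypothesis to $h-\mathbf Rh$, and use $\varphi(h-\mathbf Rh)\le\varphi(h)+|\mathbf Rh|$. In Part I this vector lies in $\mathrm{Ker}\,\mathbf M$, and $|\mathbf Rh|^2=\langle\mathbf Rh,h\rangle$. In Part II the claim follows from

$$|\mathbf Rh|^2+\|\mathbf M(\mathbf I-\mathbf R)h\|_2^2=\langle(\mathbf T^2+\mathbf T)(\mathbf I+\mathbf T)^{-2}h,h\rangle=\langle\mathbf Rh,h\rangle.$$

We apply (14) to $\tau_th$ and average over $t$. Invariance and Jensen's inequality yield

$$\|(\mathbf I-\bar{\mathbf R})h\|_X\le\mathbb E_t\|(\mathbf I-\mathbf R)\tau_th\|_X\le\varphi(h)+\sqrt2\,\rho(h),\quad\forall h\in V. \tag{15}$$

It remains to bound $\|\bar{\mathbf R}h\|_X$. Write $\bar{\mathbf R}h=u+v$, where $u$ contains the frequencies with $r(\omega)\le1/2$ and $v$ contains the others, all of which are heavy. Since $r^2\le r$, both $|u|$ and $|v|$ are at most $\rho(h)$.

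On the frequencies of $u$ we can invert $\mathbf I-\bar{\mathbf R}$, so $u=(\mathbf I-\bar{\mathbf R})w$ with $|w|\le2|u|$. Apply (15) to $w$. Since $\varphi(w)\le|w|$ and $\rho(w)\le|w|$, we get

$$\|u\|_X\le2(1+\sqrt2)\rho(h). \tag{16}$$

In Part I, let $h\in\mathrm{Ker}\,\mathbf F$. All heavy frequencies are sampled, so $v=0$. By (15) and (16), $\|h\|_X\le\varphi(h)+8\rho(h)$. By (12), $\rho(h)\le\delta\|h\|/8$. This proves Part I.

In Part II, apply the hypothesis to $\tau_tv$ and average. With (13), this gives

$$\|v\|_X\le|v|+\big(\mathbb E_t\|\mathbf M\tau_tv\|_2^2\big)^{1/2}\le\rho(h)+\sqrt2\,\|\mathbf Fh\|_2.$$

Adding (15) and (16), we find $\|h\|_X\le\varphi(h)+8\rho(h)+\sqrt2\|\mathbf Fh\|_2$. Since $r\le s$, (12) gives $\rho(h)\le\sqrt{384}\,\|\mathbf Fh\|_2+\delta\|h\|/8$. As $8\sqrt{384}+\sqrt2<160$, Part II follows. □

## 4. SAMPLING DENSITIES, IMAGES AND WIDTHS

We first show that a near-optimal density can be described from the model alone. For any density $\pi$, let

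$$D_C(\pi)=\sup\left\{\frac{\|h\|^2}{\sum_\omega\pi(\omega)|h_\omega|^2}:\ \|h\|>C\,\mathrm{dist}(h,\Sigma+\Sigma)\right\}.$$

This is a convex function of $\pi$.

**Corollary 2.** *Assume (4) and (5). Let $\Sigma$ be an invariant UoS and let $C\ge1$.*

*(a) Every matrix of rank $m\ge1$ with the NSP with constant $C$ satisfies $m\ge\inf_\pi D_{2C}(\pi)/(16C^2)$.*

*(b) If $n\ge2$ and $n\ge c\beta\lambda D_C(\pi)\log^2n$, then $n$ Fourier samples drawn from $\pi$ have the NSP with constant $C$, with probability at least $1-n^{-2}$.*

*Proof.* The NSP applied to $h-\mathbf\Pi h$ gives $\|h\|\le C\varphi_{\rm id}(h)+2C|\mathbf\Pi h|$. Averaging over the shifts of $h$, with $\pi$ as in (6), we obtain

$$\|h\|\le C\varphi_{\rm id}(h)+2C\Big(m\sum_\omega\pi(\omega)|h_\omega|^2\Big)^{1/2}.$$

This proves (a). For (b), apply Lemma 1 to $f=b/\sqrt\beta$, with $b$ drawn as in Section 3. On the kernel of the samples,

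$$\sum_\omega\pi(\omega)|h_\omega|^2\le\frac{2c_1\beta\lambda\log^2n}{n}\|h\|^2.$$

For $c>2c_1$, no vector in the supremum defining $D_C(\pi)$ satisfies this. □

For $\ell_2$ and a model containing an impulse, (a) gives $m\ge d/(32C^2)$, which is the obstruction of [1, 2] up to a constant. Part (b) is a converse: for invariant models, the same trace argument determines the number of measurements up to the factor $C^2\beta\lambda\log^2n$ and a doubling of $C$.

We now give an example beyond the reach of sparsity bounds. Consider images on an $L\times L$ periodic grid, with $L$ a power of two and $d=L^2$. Let $\Sigma$ consist of the linear combinations of $k\le L$ indicators of cyclic axis-parallel rectangles. Their gradients can have on the order of $k\sqrt d$ nonzero entries, and the uniform guarantees of [6, 8] ask for at least that many samples.

**Corollary 3.** *For this model and anisotropic TV, there is a set of $O(k\log^8d)$ Fourier coefficients that has the NSP with constant 5.*

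*Proof.* For a horizontal dyadic segment $I$, let $f_I(h)$ be the sum over $I$ of the vertical differences of $h$. Define $f_I$ symmetrically for vertical segments. Choose a direction and a dyadic length uniformly, and let $f=\sum_I\pm f_I$, summed over all segments of that type with independent signs. Then $|f(h)|\le\mathrm{TV}(h)$ and

$$\sum_If_I(h)^2=2(1+\log_2L)\,\mathbb E f(h)^2.$$

If $z\in\Sigma+\Sigma$, the support of its gradient splits into $O(k\log d)$ disjoint dyadic segments on which the gradient is constant. Let $g$ be the sum of the corresponding $f_I$, with the signs of that gradient. Then $g(z)=\mathrm{TV}(z)$ and $|g|\le\mathrm{TV}$. By Cauchy–Schwarz,

$$\mathrm{TV}(h)-2\,\mathrm{TV}(h-z)\le g(h)\le c\sqrt k\,\log d\,\big(\mathbb Ef(h)^2\big)^{1/2}.$$

Let $\mathbf M$ consist of $O(k\log^5d)$ independent copies of $f$. By Lemma 1, with positive probability the right side is at most $\mathrm{TV}(h)/2$ on $\mathrm{Ker}\,\mathbf M$. Then $\mathbf M$ has the NSP with constant 4, and Corollary 1 applies with $\epsilon=1/4$. □

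Our last application concerns a class $K$ of real functions on the torus $\mathbb T^s$. Its Kolmogorov width $w_m(K)_q$ is the infimum of $\sup_{f\in K}\mathrm{dist}(f,E)_{L_q}$ over subspaces $E$ of dimension at most $m$. Its trigonometric width $w_n^T(K)_q$, introduced by Ismagilov [20], restricts $E$ to spans of the sines and cosines at $n$ frequencies.

The two widths have been compared for many particular smoothness classes. For general classes they can differ in power scale [21]. For the orbit of a single Boolean function in the uniform norm, a comparison is known through approximate rank and Fourier sparsity; see [22]. We are not aware of an earlier comparison for arbitrary invariant classes when $q>2$.

**Theorem 2.** *Let $2\le q<\infty$ and let $K\subset L_q(\mathbb T^s)$ be compact and shift-invariant. For $m\ge1$ and $0<\delta\le1$,*

$$w_n^T(K)_q\le(1+\delta)\,w_m(K)_q\quad\text{whenever}\quad n\ge c\,q\,\delta^{-2}m\log^2(qm/\delta).$$

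*Proof.* Fix $a>w_m(K)_q$ and a subspace $E$ of dimension at most $m$ that approximates $K$ within $a$. Fejér operators are contractions, commute with shifts, and converge to the identity uniformly on $K$. Applying them to $K$ and $E$, we may assume that both lie in a space $V$ of trigonometric polynomials of bounded degree, provided our bound does not depend on the degree. We may also assume $E\ne\{0\}$.

Let $|\cdot|$ be the $L_2$ norm, and let $\|\cdot\|$ be the norm on $V$ whose dual is the $L_q$ norm. Then $\|h\|\le|h|$, and (5) holds with $\lambda=q-1$. Moreover,

$$|h_\omega|^2=\langle h_\omega,h\rangle\le\|h_\omega\|_{L_q}\|h\|\le\sqrt2\,|h_\omega|\,\|h\|,$$

so (4) holds with $\beta=2$.

Take $\mathrm{Ker}\,\mathbf M=E^\perp$, $\varphi=\|\cdot\|$ and $\|h\|_X=a^{-1}\sup_{f\in K}|\langle f,h\rangle|$. The hypothesis of Part I holds. Hence $|\langle f,h\rangle|\le(1+\delta)a\|h\|$ for all $f\in K$ and all $h$ orthogonal to $\sum_iV_{\omega_i}$. By duality, this space approximates $K$ within $(1+\delta)a$. Let $a$ decrease to $w_m(K)_q$. □

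## 5. WHICH NORMS CAN BE USED

In this section we show that small coherence is necessary, and that the other losses in Theorem 1 cannot simply be removed.

Most of the examples use the pure tone model $\Sigma_S=\bigcup_{\omega\in S}V_\omega$. A Fourier encoder that is injective on $\Sigma_S$ must use every frequency in $S$. On the other hand, a general $\mathbf M$ has the NSP for $\Sigma_S$ with constant 7 as soon as

$$\|h_\omega\|\le\|h\|/8,\quad\forall h\in\mathrm{Ker}\,\mathbf M,\ \forall\omega\in S. \tag{17}$$

To see this, note that $\mathbf P_\omega$ is an average of shifts with weights bounded by 2, so its norm is at most 2. Let $z\in V_\omega+V_{\omega'}$ with $\omega,\omega'\in S$, and let $\mathbf Q$ be the projection onto this space. Then

$$\|h\|\le\|\mathbf Qh\|+\|(\mathbf I-\mathbf Q)(h-z)\|\le\|h\|/4+5\|h-z\|.$$

**Theorem 3.** *Let $\|\cdot\|$ be any invariant $\lambda$-regular norm, and let $\beta_*$ be the infimum of the admissible values of $\beta$ in (4). There are a set $S$ and a matrix with $m\ge2$ rows that has the NSP for $\Sigma_S$ with constant 7, such that every Fourier encoder injective on $\Sigma_S$ uses at least*

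$$\frac{\beta_*\,m}{c\lambda\log^3(2\lambda d)}$$

*frequencies.*

*Proof.* On each $V_\omega$, the John ellipsoid gives an invariant Euclidean norm with $\|x\|\le|x|_0\le\sqrt2\|x\|$. Put $|h|_0^2=\sum_\omega|h_\omega|_0^2$ and $B=\max_{h\ne0}\|h\|^2/|h|_0^2\ge1/2$. The norm $\sqrt B\,|\cdot|_0$ satisfies (4) with $\beta=8B$, so $\beta_*\le8B$.

In this proof we use the inner product of $|\cdot|_0$. By duality there is an $f$ with $\|f\|_*=1$ and $|f|_0^2=B$. List the numbers $|f_\omega|_0$ as $a_1\ge a_2\ge\cdots$. They are at most 1, because $|f_\omega|_0^2=\langle f,f_\omega\rangle\le|f_\omega|_0$. Their squares sum to $B$, so some $j$ satisfies

$$ja_j^2\ge B/(1+\log d).$$

Let $S$ consist of the first $j$ frequencies, and let the rows of $\mathbf M$ be $m$ independent random shifts of $f$. By (3) and Lemma 1, with positive probability all $h\in\mathrm{Ker}\,\mathbf M$ and $\omega\in S$ satisfy

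$$\tfrac12a_j^2\|h_\omega\|^2\le\mathbb E_t\langle\tau_tf,h\rangle^2\le\frac{c_1\lambda\log^2m}{m}\|h\|^2.$$

Thus (17) holds for some

$$m\le c\lambda a_j^{-2}\log^2(2\lambda/a_j)\le c\lambda j\log^3(2\lambda d)/B.$$

Since $|S|=j$ and $B\ge\beta_*/8$, the result follows. □

For norms with polylogarithmic $\lambda$, Theorems 1 and 3 determine the worst-case cost of Fourier sampling at bounded NSP constants. It equals $\beta_*$ up to logarithmic factors, and a pure tone model attains it. We end with three further limits.

*A logarithmic loss is needed for $\ell_1$.* We use an observation of Bourgain; see [17]. Let $G=\mathbb Z_2^s$ be the Walsh group, so that $d=2^s$, and suppose that at most half of the frequencies are sampled. Given a $j$-dimensional subspace $W$ of frequencies, let $\alpha_j$ be the fraction of its cosets that are entirely unsampled. If $\alpha_j\ge2^{j+1}/d$, averaging over an added generator gives an extension of $W$ with $\alpha_{j+1}\ge\alpha_j^2/2$. Starting from $\alpha_0\ge1/2$, we get $\alpha_j\ge2\cdot4^{-2^j}$, and we can continue until $2^j>s/3$.

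The signal whose transform is the indicator of an unsampled coset lies in the kernel and has at most $3d/s$ nonzero entries. So sparsity $\lfloor3d/s\rfloor$ requires more than $d/2$ Fourier samples. A Gaussian matrix has the $\ell_1$ NSP of this order with $O(d\log s/s)$ rows [1, 16]. The loss is therefore at least of order $\log d/\log\log d$.

*A polynomial loss is needed for $\ell_p$ with $p>2$.* Malykhin [23], building on work of Alman and Williams, proved the following. For $1\le q<2$ there is a $\gamma>0$ such that, for large $d=2^s$, all $d$ Walsh functions lie within $d^{-\gamma}$ in $L_q$ of a subspace $E$ of dimension at most $d^{1-\gamma}$. Take $q$ conjugate to $p$ and $\mathrm{Ker}\,\mathbf M=E^\perp$. For large $d$, Hölder's inequality gives (17) for all frequencies. Thus $d^{1-\gamma}$ general measurements achieve what requires $d$ Fourier samples.

*The factor $C^2$ and the hypothesis (9) are needed.* Let $S$ contain all frequencies of $\mathbb Z_d$. With high probability, a normalized Gaussian matrix with $c\log d\le m\le d$ rows satisfies $\|\mathbf Mz\|_2\ge\|z\|_2/2$ on $\Sigma_S+\Sigma_S$, has operator norm $O(\sqrt{d/m})$, and has columns of norm $O(1)$ [16, 24]. By [2, Theorem 2], on its kernel

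$$\|h\|_2\le\inf_{z\in\Sigma_S+\Sigma_S}\big(\|h-z\|_2+2\|\mathbf M(h-z)\|_2\big).$$

So it has the $\ell_2$ NSP with $C=O(\sqrt{d/m})$, while a Fourier encoder needs at least $d/2=\Omega(C^2m)$ frequencies. It also satisfies (2) with $X=\ell_2$, $Y=\ell_1$ (unnormalized) and a bounded constant. Hence a mixed-norm guarantee alone does not transfer without the term $\delta\|h\|$.

## 6. CONCLUSIONS

For shift-invariant models, with errors measured in total variation or in $\ell_p$ for $1\le p\le2$, Fourier sampling matches every linear encoder with a bounded NSP constant up to logarithmic factors. One explicit density serves all the invariant models for which that encoder works. Among regular norms, the cost of Fourier sampling is governed by the coherence.

We have not determined the exact logarithmic loss. For $\ell_1$, its worst case over groups and models lies between the orders $\log d/\log\log d$ and $\log^3d$. Our results concern exact invariance under periodic shifts, and they give a convex decoder only when the original encoder satisfies the null space property for norm minimization.
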